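\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newcommand{\T}{^{\rm T}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cH}{{\cal H}}
\newcommand{\cW}{{\cal W}}
\newcommand{\kin}{\kappa_{\rm in}}
\newcommand{\kout}{\kappa_{\rm out}}
\newcommand{\wor}{w_{\rm OR}}

\title{Least Opportunity Loss with Generic Cost and Return Constraints:\\ A Distribution-Free Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Earlier evaluations of the opportunity loss of the minimum-risk portfolio rest on a model of the dependence between assets. For $N$ independent assets observed over $p$ periods, with $p/N\to\alpha>1$, they give $\alpha/(\alpha-1)$. In this paper, the periods are independent and identically distributed, but the joint law of the $N$ returns is arbitrary. For cost and return vectors in generic position, we prove that $\alpha/(\alpha-1)$ is the smallest possible asymptotic loss, both in sample and out of sample, and that equality in sample forces the Marchenko--Pastur law. The proofs use a finite-size spectral inequality, valid for every return distribution, which comes from conditioning on two replicas of the portfolio. We also prove that, in the same limit, no random matrix with independent and identically distributed rows has a smaller condition number than a Gaussian matrix.
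\end{abstract}

\section{Introduction}

Statistical mechanical studies of portfolio optimization distinguish two problems. The annealed problem minimizes the expected investment risk, and the quenched problem minimizes the risk computed from observed returns \cite{PK,CM,S15}. Their solutions differ when the number of periods $p$ is comparable to the number of assets $N$. Shinzato \cite{S19} used replica analysis to compare them for independent assets under a cost constraint and a return constraint. He found that the ratio of the two minimal risks, the opportunity loss, is $\alpha/(\alpha-1)$ with $\alpha=p/N$, whatever the costs, means and variances are, and he asked how general this relation is. The same number is the factor by which the true risk of the quenched optimum exceeds the least true risk \cite{PK,BPS}. Both facts reflect the Marchenko--Pastur law \cite{MP}. That law extends to dependent assets whose quadratic forms concentrate \cite{Yaskov}, and under stronger conditions so do the limits of the extreme eigenvalues \cite{BY,CT}.

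However, simple features of markets, such as a common random volatility, violate these conditions and change the loss. El Karoui \cite{EK10,EK13} computed the in-sample and realized risks for elliptical returns, and found the Gaussian case to be the most favorable in that family. For general distributions, the closest result we know is Mourtada's bound for linear regression \cite{Mourtada},
\[
E\Bigl[\Tr\Sigma\Bigl(\sum_{\mu=1}^px_\mu x_\mu\T\Bigr)^{-1}\Bigr]\ge\frac{N}{p-N+1},\qquad \Sigma=E[x_\mu x_\mu\T].
\]
This is a version in expectation of one of the in-sample bounds below. It does not control the out-of-sample loss, which the investor actually bears. That loss compares the second inverse moment of the spectrum with the square of the first, so a lower bound on the first points the wrong way. The distribution-free bounds of Kantorovich type for this loss are upper bounds; see \cite{Fonseca}.

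Therefore, we ask which part of the Gaussian result survives when nothing is assumed about the joint law of the assets. We keep the assumption that the periods are independent and identically distributed, and we prove the following.
\begin{enumerate}
\item A differential equation satisfied by the Marchenko--Pastur law holds as an inequality for every return distribution and all $N,p$, with error $1/N$ (Theorem \ref{th1}).
\item If $p/N\to\alpha>1$ and the constraints are generic, the in-sample and out-of-sample losses are at least $\alpha/(\alpha-1)-o(1)$ with probability tending to one (Theorem \ref{th2}). Equality in sample forces the Marchenko--Pastur law (Theorem \ref{th3}).
\item If $p/N\to\alpha>1$, the condition number of the sample covariance matrix is at least $(\sqrt\alpha+1)^2/(\sqrt\alpha-1)^2-o(1)$ with probability tending to one (Theorem \ref{th4}).
\end{enumerate}
Gaussian returns attain all these bounds in the limit.

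Section \ref{sec2} sets up the model, and Section \ref{sec3} derives the finite-size inequality. Sections \ref{sec4} and \ref{sec5} treat the opportunity loss and the condition number. Section \ref{sec6} examines sharpness and the assumptions through examples, and the last section lists the questions that remain.

\section{Model setting}\label{sec2}

Consider $N$ assets and $p$ periods, with short selling allowed. Let $x_\mu\in{\bf R}^N$ be the vector of modified returns in period $\mu$, that is, the returns minus their nominal means. We assume that $x_1,\dots,x_p$ are independent with a common law $P$. This law is arbitrary and may change with $N$. In particular, it need not have moments or a density. As in \cite{S19}, the investment risk of a portfolio $w\in{\bf R}^N$ and the feasible set are
\begin{equation}
\cH(w)=\frac12w\T Jw,\qquad J=\frac1N\sum_{\mu=1}^px_\mu x_\mu\T,\qquad
\cW=\{w: c\T w=NC,\ r\T w=NR\}.
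\end{equation}
The cost vector $c$ and the return vector $r$ are linearly independent, and $(C,R)\ne(0,0)$. We write $w^*$ for a minimizer of $\cH$ on $\cW$.

Let $\Sigma$ be any deterministic positive definite matrix, and let $\wor$ minimize $w\T\Sigma w$ on $\cW$. The main case is $\Sigma=E[x_\mu x_\mu\T]$. Then $w\T\Sigma w$ is the true risk, and $\wor$ is the annealed solution used in operations research. For returns of infinite variance, $\Sigma$ can be a scale matrix. With $\alpha_N=p/N$, define
\begin{equation}
\kin=\frac{\cH(\wor)}{\cH(w^*)},\qquad
\kout=\frac{(w^*)\T\Sigma w^*}{\wor\T\Sigma\wor},\qquad
\kappa=\frac{\alpha_N\,\wor\T\Sigma\wor}{2\cH(w^*)}.
\end{equation}
We use $\kappa$ only when $\Sigma=E[x_\mu x_\mu\T]$. It is then the opportunity loss of \cite{S19}, the minimal expected risk divided by the minimal risk. If $\cH(w^*)=0$, we put $\kin=\kappa=\infty$. If $w^*$ is not unique, $\kout$ denotes the supremum over all minimizers. Neither convention is needed when $J$ is invertible.

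The ratios are unchanged if $x_\mu,c,r$ are multiplied by $\Sigma^{-1/2}$ and $w$ by $\Sigma^{1/2}$. They are also unchanged if $(C,R)$ is rescaled. From now on we therefore take
\begin{equation}\label{white}
\Sigma=I,\qquad \cW=\{w:U\T w=e\},\qquad \wor=Ue .
\end{equation}
Here the columns of $U\in{\bf R}^{N\times2}$ are an orthonormal basis of the plane spanned by the transformed $c$ and $r$, and $e\in{\bf R}^2$ is a unit vector determined by $(C,R)$. Since $\Sigma$ was arbitrary, this normalization places no restriction on $P$.

Write $\tr=N^{-1}\Tr$, and let $\|\cdot\|$ be the operator norm. We call the constraints \emph{generic} if $U$ is independent of the returns and
\begin{equation}\label{gen}
\sup_{B=B\T,\ \|B\|\le1}E\bigl\|U\T BU-(\tr B)I_2\bigr\|\longrightarrow0\qquad(N\to\infty).
\end{equation}
This covers the following two situations. By polarization, it suffices to check $a\T Ba$ for $a=Ue$ with $e$ a fixed unit vector.

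(a) The plane is uniformly distributed. Then $a\T Ba$ has mean $\tr B$ and variance at most $2/N$. Thus, in any given market, our results hold for all but a vanishing fraction of constraint planes.

(b) The matrix $U$ is deterministic with $\max_{ij}|U_{ij}|\to0$, and $P$ is invariant under permutations and sign changes of the coordinates. An example is the model of \cite{S19} with identically distributed symmetric standardized returns. We may multiply $U$ by an independent uniform signed permutation matrix without changing the law of the losses. After this, the off-diagonal part of $a\T Ba$ has second moment at most $2/(N-1)$. The diagonal part has mean $\tr B$ and variance at most $2\max_ia_i^2$.

We will often use a standard concentration bound (compare \cite{GL}). Let $f:[0,\infty)\to[0,1]$ be monotone. By eigenvalue interlacing, deleting one period changes $\Tr f(J)$ by at most $1$. The Efron--Stein inequality \cite{BLM} says that a function $Z$ of independent variables satisfies $\Var Z\le\sum_\mu E|Z-Z_\mu|^2$ whenever $Z_\mu$ does not depend on the $\mu$th variable. Hence
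\begin{equation}\label{conc}
\Var[\tr f(J)]\le p/N^2 .
\end{equation}
For generic constraints and bounded $\alpha_N$, it follows that
\begin{equation}\label{iso}
U\T f(J)U=E[\tr f(J)]\,I_2+o_P(1),
\end{equation}
even if $f$ depends on $N$. Here $o_P(1)$ denotes a term that tends to zero in probability.

\section{Replica analysis}\label{sec3}

For $\lambda>0$, put
\begin{equation}
A_\lambda=\lambda(J+\lambda)^{-1},\qquad u_1(\lambda)=E[\tr A_\lambda],\qquad u_2(\lambda)=E[\tr A_\lambda^2].
\end{equation}
The inequality $u_2\ge u_1^2$ holds for any random positive semidefinite matrix. Independent sampling improves it as follows.

\begin{theorem}\label{th1}
For all $N,p\ge1$, all $\lambda>0$ and every law $P$ on ${\bf R}^N$,
\begin{equation}\label{main}
u_2\ \ge\ \frac{\alpha_Nu_1^2}{\alpha_N-(1-u_1)^2}-\frac1N .
\end{equation}
\end{theorem}

Let $m=\min(N,p)$, and for $0\le d<m$ define
\begin{equation}
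F(d)=\frac{d(N-d)(p-d)}{Np-d^2}=\Bigl(\frac1d+\frac1{N-d}+\frac1{p-d}\Bigr)^{-1}.
\end{equation}
Since $J$ has rank at most $m$, we have $N(1-u_1)<m$. Rearranging shows that Eq.~(\ref{main}) is equivalent to
\begin{equation}\label{main2}
N(u_1-u_2)\le F\bigl(N(1-u_1)\bigr)+1 .
\end{equation}
The function $F$ is concave, because it is the minimum of $\theta_1^2d+\theta_2^2(N-d)+\theta_3^2(p-d)$ over $\theta_1+\theta_2+\theta_3=1$.

The proof uses exactly two replicas, with no continuation in the replica number. It cancels a Gaussian integral against a determinant, as in the supersymmetry method \cite{Efetov}. Samples weighted by a determinant are known to be tractable, and have served as approximate surrogates for independent samples \cite{DLM}. Our observation is that an independent sample is exactly a mixture of such weighted samples.

\begin{proof}
Replacing $x_\mu$ by $x_\mu1\{|x_\mu|\le L\}$ and letting $L\to\infty$, we may assume that $P$ has bounded support.

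\emph{Step 1: a counting variable.} Given $X=(x_1,\dots,x_p)$, let $K$ be a sum of independent Bernoulli variables whose means are the eigenvalues of $I-A_\lambda$. Then
\begin{equation}\label{K}
E[t^K|X]=\frac{\det(\lambda+tJ)}{\det(\lambda+J)},\qquad E[K]=N(1-u_1),\qquad E[\Var(K|X)]=N(u_1-u_2).
\end{equation}

\emph{Step 2: conditioning on two replicas.} Given $X$, draw portfolios $w^1,w^2$ from the Gibbs density proportional to $\exp(-\cH(w)-\lambda|w|^2/2)$, independently of each other and of $K$. The pair $\omega=(w^1,w^2)$ has conditional density
\[
\frac{\det(\lambda+J)}{(2\pi)^N}\,e^{-\lambda(|w^1|^2+|w^2|^2)/2}\prod_{\mu=1}^p\varphi_\omega(x_\mu),\qquad
\varphi_\omega(x)=\exp\Bigl(-\frac{(x\T w^1)^2+(x\T w^2)^2}{2N}\Bigr).
\]
Let $P_\omega$ be the probability law proportional to $\varphi_\omega P$, and let $E_\omega$ denote the average over $p$ independent periods with law $P_\omega$. By Bayes' rule, the law of $X$ given $\omega$ is proportional to $\det(\lambda+J)\prod_\mu P_\omega(dx_\mu)$. This determinant cancels the denominator in Eq.~(\ref{K}), so
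\begin{equation}\label{ann}
E[t^K|\omega]=\frac{E_\omega[\det(\lambda+tJ)]}{E_\omega[\det(\lambda+J)]}.
\end{equation}

Both averages on the right are annealed, and they are classical \cite{vdV}. Let $e_k(M)$ be the $k$th elementary symmetric function of the eigenvalues of $M$, and let $\Sigma_\omega$ be the second moment matrix of $P_\omega$. By the Cauchy--Binet formula, $N^ke_k(J)$ is the sum of the squared $k\times k$ minors of $X$. Expanding such a square shows that its $E_\omega$-mean is $k!$ times the corresponding principal minor of $\Sigma_\omega$. Thus $E_\omega[e_k(J)]=N^{-k}\frac{p!}{(p-k)!}e_k(\Sigma_\omega)$, and
\begin{equation}\label{pi}
\pi_k:=\Pr(K=k|\omega)\ \propto\ (N\lambda)^{-k}\frac{p!}{(p-k)!}\,e_k(\Sigma_\omega),\qquad 0\le k\le m .
\end{equation}

\emph{Step 3: comparison with the isotropic case.} Fix $\omega$, and let $d=E[K|\omega]$. We have $d<m$ because $\pi_0>0$. We claim that
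\begin{equation}\label{claim}
\Var(K|\omega)\le F(d)+1 .
\end{equation}
This is clear if $d=0$. Otherwise, choose $\rho>0$ so that the law
\[
\pi_k^0\ \propto\ \rho^k\frac{p!}{(p-k)!}\binom Nk,\qquad 0\le k\le m,
\]
also has mean $d$. By Newton's inequalities \cite{HLP}, the sequence $e_k(\Sigma_\omega)/\binom Nk$ is log-concave. It has no internal zeros, since $\Sigma_\omega$ is positive semidefinite. The same is then true of $\pi_k/\pi^0_k$, so $\{k:\pi_k\ge\pi_k^0\}$ is a nonempty interval $\{k_1,\dots,k_2\}$. Consequently
\[
\sum_k(k-k_1)(k-k_2)(\pi_k-\pi_k^0)\le0 .
\]
The two laws have the same mean, so $\Var(K|\omega)$ is at most the variance $V$ of $\pi^0$. This is the usual argument for relatively log-concave laws \cite{Whitt}.

\emph{Step 4: the variance of $\pi^0$.} Put $D=(N-d)(p-d)$. Summing $(k+1)\pi^0_{k+1}=\rho(N-k)(p-k)\pi^0_k$ over $k$ gives $d=\rho(D+V)$. Regard this as an identity in $\rho$. The operator $\rho\,\partial_\rho$ sends $d$ to $V$, and sends $V$ to the third cumulant $V_3$. Logarithmic differentiation gives
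\[
\frac Vd=1+\frac{V_3-(N+p-2d)V}{D+V},\qquad\text{that is,}\qquad (Np-d^2)V=dD+dV+dV_3-V^2 .
\]
The generating function of $\pi^0$ is proportional to $t^mL_m^{(|N-p|)}(-1/(\rho t))$, where $L_m^{(\cdot)}$ is a Laguerre polynomial. The zeros of this Laguerre polynomial are positive \cite{Szego}, so $\pi^0$ is the law of a sum of $m$ independent Bernoulli variables. Hence $V_3\le V$ and $V\le d(m-d)/m$. Using $Np\ge m^2$, we obtain
\[
V\le F(d)+\frac{2dV}{m^2-d^2}\le F(d)+\frac{2d^2}{m(m+d)}\le F(d)+1 .
\]
This proves Eq.~(\ref{claim}).

\emph{Step 5: return to the quenched average.} Since $K$ and $\omega$ are independent given $X$, the law of total variance gives
\[
E[\Var(K|X)]=E[\Var(K|X,\omega)]\le E[\Var(K|\omega)] .
\]
By Eq.~(\ref{claim}) and the concavity of $F$, the right side is at most $F(E[K])+1$. In view of Eq.~(\ref{K}), this is Eq.~(\ref{main2}).
\end{proof}

\section{Opportunity loss}\label{sec4}

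For $\alpha>1$, the Marchenko--Pastur law $\nu_\alpha$ has density $\sqrt{(t_+-t)(t-t_-)}/(2\pi t)$ on $[t_-,t_+]$, where $t_\pm=(\sqrt\alpha\pm1)^2$. The equation for its Stieltjes transform \cite{MP} can be written as
\begin{equation}\label{ell}
\int\frac{\lambda}{t+\lambda}\,\nu_\alpha(dt)=s\iff\lambda=\ell(s),\qquad \ell(s):=\frac{s(\alpha-1+s)}{1-s},\quad 0<s<1 .
\end{equation}

\begin{theorem}\label{th2}
Let $p/N\to\alpha\in(1,\infty)$. Let the laws $P$ and the matrices $\Sigma$ be arbitrary, and let the constraints be generic. For every $\delta>0$, with probability tending to one,
\begin{equation}
\kin\ge\frac{\alpha}{\alpha-1}-\delta\qquad\text{and}\qquad\kout\ge\frac{\alpha}{\alpha-1}-\delta
\end{equation}
hold simultaneously for all $(C,R)\neq(0,0)$. If $\Sigma=E[x_\mu x_\mu\T]$, the same bound holds for $\kappa$.
\end{theorem}

\begin{proof}
We use the normalization in Eq.~(\ref{white}). All error terms below are uniform in $e$. Fix $\eta\in(0,1/2)$. The function $u_1$ is nondecreasing, with $u_1(0+)=E[\dim\ker J]/N$ and $u_1(\infty)=1$. By splitting the sequence, we may treat the cases $u_1(0+)\ge\eta$ and $u_1(0+)<\eta$ separately.

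Suppose that $u_1(0+)\ge\eta$, and let $\Pi$ be the orthogonal projection onto $\ker J$. By Eqs.~(\ref{conc}) and (\ref{iso}), with probability tending to one, $\dim\ker J>2$ and $U\T\Pi U$ is invertible. Then $\Pi U(U\T\Pi U)^{-1}e$ is feasible and has zero risk, and the set of minimizers is unbounded. All three losses are infinite.

Suppose now that $u_1(0+)<\eta$. Then $\lambda u_1'(\lambda)=u_1-u_2>0$, so $u_1$ has a smooth inverse $\lambda(s)$ on $[\eta,1)$. By Eq.~(\ref{main2}), uniformly for $s\in[\eta,1-\eta]$,
\[
\frac{d}{ds}\log\lambda(s)\ge\frac{N}{F(N(1-s))+1}\longrightarrow\frac1s+\frac1{1-s}+\frac1{\alpha-1+s}=\frac d{ds}\log\ell(s).
\]
Therefore
\begin{equation}\label{mono}
\liminf_{N\to\infty}\frac{\lambda(s')}{\lambda(s)}\ge\frac{\ell(s')}{\ell(s)},\qquad\eta\le s<s'\le1-\eta .
\end{equation}
For the rest of the proof, put $\lambda=\lambda(\eta)$, $\Lambda=\lambda(1-\eta)$ and $A=A_\lambda$.

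\emph{In-sample losses.} By Eq.~(\ref{iso}), $U\T AU=\eta I_2+o_P(1)$. The portfolio $w=AU(U\T AU)^{-1}e$ is feasible, so
\begin{equation}\label{den}
2\cH(w^*)\le w\T(J+\lambda)w=\lambda\,e\T(U\T AU)^{-1}e=\lambda\bigl(\eta^{-1}+o_P(1)\bigr).
\end{equation}
On the other hand, $J\succeq\Lambda(I-A_\Lambda)$. This gives $2\cH(\wor)\ge\Lambda(\eta+o_P(1))$. When $E[x_\mu x_\mu\T]=I$, it also gives
\begin{equation}\label{num}
\alpha_N=E[\tr J]\ge\Lambda\eta .
\end{equation}
Thus $\kin$, and $\kappa$ when it is defined, are at least
\begin{equation}\label{low}
\eta^2\,\frac{\lambda(1-\eta)}{\lambda(\eta)}\,\bigl(1+o_P(1)\bigr).
\end{equation}
The required bounds follow from Eq.~(\ref{mono}), because
\begin{equation}\label{lim}
\eta^2\,\frac{\ell(1-\eta)}{\ell(\eta)}=\frac{(1-\eta)^2(\alpha-\eta)}{\alpha-1+\eta}\longrightarrow\frac\alpha{\alpha-1}\qquad(\eta\to0).
\end{equation}

\emph{Out-of-sample loss.} Every minimizer satisfies $Jw^*=U\theta$ for a pair of Lagrange multipliers $\theta\in{\bf R}^2$. Decompose it as
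\[
w^*=w^\circ+Aw^*,\qquad w^\circ=(J+\lambda)^{-1}Jw^*=\lambda^{-1}AU\theta .
\]
By Eq.~(\ref{iso}), $U\T A^2U=u_2I_2+o_P(1)$, where $\eta^2\le u_2\le\eta$. Hence
\[
|U\T w^\circ|\le\Bigl(\frac\eta{\sqrt{u_2}}+o_P(1)\Bigr)|w^\circ|,\qquad
|U\T Aw^*|\le\bigl(\sqrt\eta+o_P(1)\bigr)|w^*| .
\]
We have $|w^\circ|\le|w^*|$, and Theorem \ref{th1} gives $\eta^2/u_2\le1-(1-\eta)^2/\alpha+o(1)$. It follows that
\[
1=|U\T w^*|\le\Bigl(\sqrt{1-\frac{(1-\eta)^2}\alpha}+\sqrt\eta+o_P(1)\Bigr)|w^*| .
\]
Since $\kout\ge|w^*|^2$, taking $\eta$ small completes the proof.
\end{proof}

Next, we show that the value of the in-sample loss determines the limiting spectrum when it is minimal.

\begin{theorem}\label{th3}
In the setting of Theorem \ref{th2}, with the normalization in Eq.~(\ref{white}), suppose that $\kin\to\alpha/(\alpha-1)$ in probability for some choice of $(C,R)$. Then there are constants $\sigma_N>0$ such that the eigenvalue distribution of $J/\sigma_N$ converges weakly, in probability, to $\nu_\alpha$. If instead $\Sigma=E[x_\mu x_\mu\T]$ and $\kappa\to\alpha/(\alpha-1)$ in probability, the same holds with $\sigma_N=1$.
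\end{theorem}

\begin{proof}
Under either hypothesis, the first case in the preceding proof can occur for only finitely many $N$, for each $\eta$. So $g_N(s)=\log(\lambda(s)/\ell(s))$ is defined for each $s\in(0,1)$ and all large $N$. By Eq.~(\ref{mono}),
\[
\liminf_N\,[g_N(s')-g_N(s)]\ge0\qquad(s<s').
\]
By the hypothesis and Eqs.~(\ref{low}) and (\ref{lim}), $\limsup_N[g_N(1-\eta)-g_N(\eta)]$ tends to zero with $\eta$. Splitting $[\eta,1-\eta]$ at $s$ and $s'$, we conclude that $g_N(s')-g_N(s)\to0$ for all $s,s'$.

Put $\sigma_N=e^{g_N(1/2)}$. Then $\lambda(s)/\sigma_N\to\ell(s)$ for every $s$, and by monotonicity $u_1(\sigma_N\ell(s))\to s$. By Eq.~(\ref{ell}), the Stieltjes transform of the mean eigenvalue distribution of $J/\sigma_N$ converges to that of $\nu_\alpha$ on the negative axis. This implies weak convergence of the mean distribution, and Eq.~(\ref{conc}) gives convergence in probability.

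Under the hypothesis on $\kappa$, Eq.~(\ref{den}) gives $\liminf_N\lambda(\eta)\ge\eta(\alpha-1)$. Together with Eq.~(\ref{num}), this yields
\[
\frac{(1-\eta)(\alpha-1)}{\alpha-1+\eta}\le\liminf_N\sigma_N\le\limsup_N\sigma_N\le\frac{\alpha}{(1-\eta)(\alpha-\eta)} .
\]
Letting $\eta\to0$ shows that $\sigma_N\to1$.
\end{proof}

\section{Condition number}\label{sec5}

The extreme eigenvalues $\lambda_{\max}$ and $\lambda_{\min}$ of $J$ are the extreme values of $w\T Jw/w\T\Sigma w$ over all nonzero portfolios. Their ratio measures how unevenly the sample misjudges risk. We set it to $\infty$ if $J$ is singular. The next theorem is an analogue of the Alon--Boppana bound for regular graphs \cite{Nilli}.

\begin{theorem}\label{th4}
Let $p/N\to\alpha\in(1,\infty)$, and let the laws $P$ be arbitrary. For every $\delta>0$, with probability tending to one,
\begin{equation}
\frac{\lambda_{\max}}{\lambda_{\min}}\ge\Bigl(\frac{\sqrt\alpha+1}{\sqrt\alpha-1}\Bigr)^2-\delta .
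\end{equation}
\end{theorem}

We need the resolvent near both edges of the spectrum, where Theorem \ref{th1} does not apply. We use the leave-one-out method \cite{SB}, which normally starts from a concentration hypothesis on the law. Here we derive the necessary concentration from the supposed bound on the condition number.

\begin{proof}
Write $y_\mu=x_\mu/\sqrt N$, so that $J=\sum_\mu y_\mu y_\mu\T$. We pass to subsequences freely.

\emph{Step 1: reduction to a fixed interval.} Suppose that $\lambda_{\max}/\lambda_{\min}\le\gamma$ with probability bounded away from zero. By Eq.~(\ref{conc}), a median of the mean eigenvalue distribution lies in $[\lambda_{\min},\lambda_{\max}]$ with probability tending to one. This median is therefore positive, and we rescale so that it equals $1$.

Cover $[1/\gamma,1]$ by finitely many intervals $[a,(1+\tau)a]$, with $\tau>0$ arbitrary. For one of them, with $b=\gamma(1+\tau)a$, there is $\delta_0>0$ such that along a subsequence
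\begin{equation}\label{ab}
\Pr(\text{all eigenvalues of }J\text{ lie in }[a,b])\ge\delta_0 .
\end{equation}
On this event $|y_\mu|^2\le b$ for all $\mu$. Conditioning every $y_\mu$ on $|y_\mu|^2\le b$ preserves independence, the equality of the laws, and Eq.~(\ref{ab}). So we may assume that $|y_\mu|^2\le b$ always, and that $E|y_1|^2\to\sigma$. It suffices to prove
\begin{equation}\label{goal}
a\le\sigma(\sqrt\alpha-1)^2,\qquad b\ge\sigma(\sqrt\alpha+1)^2 .
\end{equation}

For a fixed unit vector $v$, the variance of $v\T Jv$ is at most $b$ times its mean. Chebyshev's inequality and Eq.~(\ref{ab}) then bound this mean by a constant $L$. Next, let $\phi_N$ be the expected fraction of eigenvalues outside $[a,b]$. The fraction itself has variance $O(1/N)$ by Eq.~(\ref{conc}), and it vanishes with probability at least $\delta_0$. Hence
\begin{equation}\label{apriori}
E[y_1y_1\T]\preceq\frac LpI,\qquad E[\tr J^2]\le\alpha_Nb^2+L^2,\qquad\phi_N\to0 .
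\end{equation}

\emph{Step 2: concentration of a quadratic form.} Fix $z\in(0,a)\cup(b,\infty)$ and $\eta>0$. Put $\zeta=z+i\eta$ and $G=(\zeta-J)^{-1}$. Define $G_1$ in the same way with period $1$ deleted, and $G_{12}$ with periods $1$ and $2$ deleted. With $Q=y_1\T G_1y_1$, the rank-one update formula gives
\begin{equation}\label{SM}
G=G_1+\xi\,G_1y_1y_1\T G_1,\qquad Gy_1=\xi\,G_1y_1,\qquad\xi:=\frac1{1-Q}=1+y_1\T Gy_1 .
\end{equation}
We claim that
\begin{equation}\label{Qconc}
E\bigl|Q-y_1\T E[G_1]y_1\bigr|^2\to0 .
\end{equation}
Apply the Efron--Stein inequality conditionally on $y_1$, and use the analogue of Eq.~(\ref{SM}) for $G_1-G_{12}$. The left side is then at most $(1+b/\eta)^2\,pE|y_2\T G_{12}y_1|^4$.

Let $v$ be the real or the imaginary part of $G_{12}y_1$. It is independent of $y_2$, and it satisfies $|v|^2\le b/\eta^2$ and $E[vv\T]\preceq L(p\eta^2)^{-1}I$. Let $J'=\sum_\mu y'_\mu(y'_\mu)\T$ be a copy of $J$ independent of everything else. By Eq.~(\ref{apriori}) and the Cauchy--Schwarz inequality, $E[\tr(J'-b)_+]\to0$. Thus $E[v\T(J'-b)_+v]\to0$, and
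\begin{equation}\label{tail}
\Pr\bigl(v\T J'v>b^2/\eta^2+1\bigr)\to0 .
\end{equation}

Fix $\tau>0$. Given $v$, the number of $\mu$ with $|v\T y'_\mu|>\tau$ is binomial, with a mean $\vartheta(v)\le Lb/(\eta\tau)^2$. A binomial variable with $p\to\infty$ trials and mean bounded away from zero exceeds any fixed integer with probability bounded away from zero. So Eq.~(\ref{tail}) forces $\vartheta(v)\to0$ in probability, and hence in mean. Therefore
\[
pE[(v\T y_2)^4]\le\tau^2Lb/\eta^2+(b/\eta)^4E[\vartheta(v)]=\tau^2Lb/\eta^2+o(1).
\]
Letting $\tau\to0$ proves Eq.~(\ref{Qconc}).

\emph{Step 3: an identity on the real axis.} Now let $\eta=\eta_N$ tend to zero so slowly that Eq.~(\ref{Qconc}) still holds and $(\phi_N+1/N)/\eta^2\to0$. Obtain $\hat J$ from $J$ by moving each eigenvalue to the nearest point of $[a,b]$. Define the commuting deterministic matrices
\[
\Gamma=E[(z-\hat J)^{-1}],\qquad T=z\Gamma-I=E[\hat J(z-\hat J)^{-1}],
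\]
and put $q=y_1\T\Gamma y_1$. If $z>b$, then $\Gamma\succ0$ and $T\succeq\frac a{z-a}I$. If $z<a$, then $\Gamma\prec0$ and $T\prec-I$. In both cases $\|\Gamma\|$ and $\|T^{-1}\|$ are bounded.

In the Frobenius norm, $E\|G-(z-\hat J)^{-1}\|_F^2=o(N)$. Also $\|G-G_1\|_F^2\le4/\eta^2=o(N)$, since this difference has rank at most one. Hence
\[
\|E[G_1]-\Gamma\|_F^2=o(N),\qquad E\|G_1\|_F^2=O(N).
\]
By Eq.~(\ref{apriori}), any matrix $B$ independent of $y_1$ satisfies $E|By_1|^2\le(L/p)E\|B\|_F^2$. With Eq.~(\ref{Qconc}), this gives
\begin{equation}\label{est}
E|G_1y_1|^2=O(1),\qquad E\bigl|(E[G_1]-\Gamma)y_1\bigr|^2\to0,\qquad E|Q-q|^2\to0 .
\end{equation}

Let $\chi$ be the spectral measure of the $p\times p$ matrix $(y_\mu\T y_\nu)$ at the first coordinate vector. Then $\xi=\int\zeta(\zeta-t)^{-1}\chi(dt)$. By symmetry among the periods, the expected mass of $\chi$ outside $\{0\}\cup[a,b]$ is at most $\phi_NN/p=o(\eta^2)$. Let $\xi'$ be the $\chi$-integral of the function equal to $z/(z-t)$ on $\{0\}\cup[a,b]$ and to $1$ elsewhere. Then $E|\xi-\xi'|^2\to0$. Moreover, $|\xi'|\le M$ for a constant $M\ge1$, and $\xi'\ge1$ if $z>b$.

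Since $\xi(1-Q)=1$, we have $\xi'(1-q)\to1$ in probability. Consider the event $\Omega=\{1-q\ge1/(2M)\}$, which depends only on $y_1$. Its probability tends to one if $z>b$, and it always holds if $z<a$. In both cases,
\begin{equation}\label{xi}
E\Bigl|\xi-\frac{1_\Omega}{1-q}\Bigr|^2\to0 .
\end{equation}
The identity $\zeta G-I=\sum_\mu Gy_\mu y_\mu\T$ and Eq.~(\ref{SM}) give
\[
E\bigl[\Tr T^{-1}(\zeta G-I)\bigr]=p\,E\bigl[\xi\,y_1\T T^{-1}G_1y_1\bigr].
\]
The left side is $N+o(N)$. On the right, we first replace $\xi$ by $1_\Omega/(1-q)$, using Eqs.~(\ref{est}) and (\ref{xi}). We then average over $G_1$, which is independent of $y_1$, and replace $E[G_1]$ by $\Gamma$. The result is
\begin{equation}\label{Y}
E[Y]\to\frac1\alpha,\qquad Y:=1_\Omega\,\frac{y_1\T T^{-1}\Gamma y_1}{1-q}.
\end{equation}

\emph{Step 4: the two edges.} For $s,h\in(0,1)$ and $\beta>0$, H\"older's inequality gives
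\begin{equation}\label{holder}
\frac1{sh}+\frac{\beta^3}{(1-s)(1-h)}\ge(1+\beta)^3 .
\end{equation}
We work on $\Omega$ and assume $y_1\ne0$; the resulting inequalities for $|y_1|^2$ are trivial when $y_1=0$. Let $t$ be any eigenvalue of $T$. The corresponding eigenvalue of $z\Gamma$ is $1+t$.

If $z>b$, take $s=1/(1+t)$ and $h=q$. Then Eq.~(\ref{holder}) yields the matrix inequality
\[
(1+\beta)^3I\preceq\frac{z\Gamma}q+\beta^3\,\frac{zT^{-1}\Gamma}{1-q}.
\]
Evaluating it at $y_1$ gives $(1+\beta)^3|y_1|^2\le z(1+\beta^3Y)$. By Eq.~(\ref{Y}), $(1+\beta)^3\sigma\le z(1+\beta^3/\alpha)$. The choice $\beta=\sqrt\alpha$ gives $z\ge\sigma(\sqrt\alpha+1)^2$.

If $z<a$, take $s=-1/t$ and $h=-q/(1-q)$. Multiplying Eq.~(\ref{holder}) by $(1-s)(1-h)=(1+t)/(t(1-q))$ yields
\[
\frac{z\Gamma}q+\beta^3I\succeq(1+\beta)^3\,\frac{zT^{-1}\Gamma}{1-q}.
\]
Evaluating it at $y_1$ gives $z+\beta^3|y_1|^2\ge z(1+\beta)^3Y$. By Eq.~(\ref{Y}), $z+\beta^3\sigma\ge z(1+\beta)^3/\alpha$. The choice $\beta=\sqrt\alpha-1$ gives $z\le\sigma(\sqrt\alpha-1)^2$.

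Letting $z\downarrow b$ and $z\uparrow a$ proves Eq.~(\ref{goal}).
\end{proof}

\section{Discussion}\label{sec6}

First, the bounds are sharp. Take standard Gaussian returns and $\alpha>1$. The eigenvalue distribution of $J$ tends to $\nu_\alpha$, and the extreme eigenvalues tend to $t_\pm$ \cite{MP,BY}. This gives equality in Theorem \ref{th4}, and by Eq.~(\ref{ell}) also in the limit of Eq.~(\ref{main}). The $\nu_\alpha$-means of $t$, $t^{-1}$ and $t^{-2}$ are $\alpha$, $1/(\alpha-1)$ and $\alpha/(\alpha-1)^3$. Inserting $w^*=J^{-1}U(U\T J^{-1}U)^{-1}e$ and using Eq.~(\ref{gen}), we find that $\kappa$, $\kin$ and $\kout$ all tend to $\alpha/(\alpha-1)$.

Second, the bounds can be strict even for uncorrelated assets with light tails. Divide the assets into two equal sectors. In each period only one sector moves, with independent standard Gaussian returns, and it is sector $j$ with probability $\theta_j$. (The case $\theta_1=\theta_2$ is discussed in \cite{Yaskov}.) Put $\alpha_j=2\theta_j\alpha$, assume $\alpha_j>1$, and let $\kappa_j=\alpha_j/(\alpha_j-1)$. Take $\Sigma$ to be the true covariance. The matrix $J$ has two Wishart blocks, and the moments above give, for generic constraints,
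\begin{equation}
\kappa\to\frac{\kappa_1+\kappa_2}2,\qquad\kout\to\frac{2(\kappa_1^3+\kappa_2^3)}{(\kappa_1+\kappa_2)^2}.
\end{equation}
For $\alpha=2$ and $\theta_1=0.3$, these limits are about $3.8$ and $7.7$, while the lower bound is $2$.

Third, neither genericity nor independence in time can simply be dropped. Suppose that only the first two assets move with probability $\theta\in(0,1-1/\alpha)$, and only the other assets move otherwise, again with Gaussian returns. If $c$ and $r$ involve only the first two assets, then $w^*=\wor$ with probability tending to one, so $\kin=\kout=1$. As for time, let $x_1,\dots,x_p$ be a random ordering of fixed vectors with $\sum_\mu x_\mu x_\mu\T=pI$. The periods are then exchangeable, but the three losses and the condition number all equal $1$.

Finally, consider the other macroscopic relation in \cite{S19}, the Pythagorean theorem of the Sharpe ratio. It needs no probabilistic assumption. For any invertible $J$ and $C\ne0$, the minimal risk per asset $\varepsilon$ has the form $2\varepsilon=a_0+a_1(R-R_0)^2$ with $a_0,a_1>0$. For $S(R)=(R-C)/\sqrt{2\varepsilon}$, the Cauchy--Schwarz inequality gives
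\[
\sup_{R\in{\bf R}}S^2(R)=\frac{(R_0-C)^2}{a_0}+\frac1{a_1}=S^2(R_0)+S^2(\infty).
\]

\section{Conclusion}

We have studied risk minimization with generic cost and return constraints when the periods are independent and identically distributed and $p/N\to\alpha>1$. The value $\alpha/(\alpha-1)$, previously derived for particular models, is the minimum of the asymptotic loss over all return distributions, both in sample and out of sample. In sample, it can be attained only when the spectrum follows the Marchenko--Pastur law. These results come from writing the quenched system exactly as a mixture of annealed systems. A separate argument showed that Gaussian returns also minimize the asymptotic condition number.

We have not classified the markets that attain equality for the out-of-sample loss or for the condition number. We also do not know whether Gaussian returns remain extremal under nonlinear constraints, such as a ban on short selling, or for other risk measures.

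\end{document}
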